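# Polynomial-Time Service Placement with Look-Ahead: A Tight $1+r$ Barrier and a $\sqrt r$ Exception

Claude

*Autonomous unpublished manuscript*

**Abstract.** Su, Wang, Zhou and Li place services in mobile edge computing (MEC) networks by solving a relaxation with look-ahead $L$ and rounding it. Their stated rounding factor is $2+\lceil r\rceil$, where $r$ is the largest ratio of placing price to storage price. We ask how far polynomial-time algorithms can improve on this. We consider $r\ge1$, unit-size services, non-binding bandwidth, and at most one requesting user per service and slot, so that each slot alone is an assignment problem.

If a user may be covered by three stations, or by two stations of capacity two, the optimal ratio is exactly $1+r$ for every $L$, unless NP = RP. A greedy rule without look-ahead attains it. For two stations of capacity one, we give an $O(\sqrt r+r/(L+1))$-competitive semidefinite rounding algorithm, although the linear relaxation has gap $\Omega(r)$. This order is optimal assuming the Unique Games Conjecture and NP ≠ RP. The $1+r$ barrier also holds for one service with many users, uniform prices, no capacities, and an exact linear relaxation in every slot.

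## I. Introduction

### A. Background and Motivations

An MEC operator stores replicas of services at small-cell base stations (SBSs). It pays for keeping a replica, for placing a new one, and for serving requests. Su et al. [1] study this problem when the demands of the next $L$ slots are known. For $\lceil r\rceil<L+1$ they state a polynomial-time competitive ratio $r_1r_2$, with

$$r_1=1+O\!\left(\frac{\lceil r\rceil\log(1+MK)}{L+1}\right),\qquad r_2=2+\lceil r\rceil .$$

Here $M$ and $K$ count SBSs and services, and the regularization parameter is fixed. The factor $r_1$ belongs to the fractional algorithm and tends to one as $L$ grows. The factor $r_2$ belongs to the rounding and does not.

The second factor is not due to missing information. With unlimited computation, an integral online algorithm achieves $1+r/(L+1)$. In polynomial time, however, no function of $r$ can bound the ratio on all instances unless NP = RP, because a single slot contains set cover. The dependence on $r$ must therefore be studied on instances whose individual slots are easy. Three questions arise.

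*Is a loss linear in $r$ still necessary when every slot is easy?*

*How much look-ahead can a polynomial-time algorithm use?*

*Is rounding the linear relaxation the best method?*

### B. Methodology and Contributions

Our main setting has unit-size services, non-binding bandwidth, and *single-user demands*: each service is requested by at most one user in each slot. Every slot is then a bipartite assignment problem, the natural domain of the dependent rounding used in [1]. Let each user be covered by at most $f$ SBSs, and let each SBS hold at most $R$ services. For $r\ge1$ we obtain the following classification.

| Network | Best polynomial-time ratio | Assumption for the lower bound |
|---|---|---|
| $f=1$ | at most $1+r/(L+1)$, by known methods | no lower bound claimed |
| $f=2$, $R=1$ | $\Theta\big(\sqrt r+r/(L+1)\big)$ | Unique Games Conjecture (UGC) and NP ≠ RP, for the $\sqrt r$ term |
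| $f\ge3$, or $f=2$ and $R\ge2$ | exactly $1+r$, for every $L$ | NP ≠ RP |

• *An exact barrier.* In the last row, every factor below $1+r$ is NP-hard even offline (Theorem 1). Thus polynomial-time rounding can lower $r_2$ by less than an additive 2, and look-ahead does not improve the worst case. The construction also rules out, unless P = NP, a constant-factor approximation for two-stage intersection matching. This answers a question of Chimani, Troost and Wiedera [9].

• *A barrier without capacities.* If many users may request a service, the same threshold holds with one service, uniform prices and an exact relaxation in every slot (Theorem 2). Extra storage or bandwidth does not help there.

• *A semidefinite rounding algorithm.* For $f=2$ and $R=1$ we achieve $6+9\sqrt r+6r/(L+1)$ (Theorem 3). The losses from limited information and from rounding add rather than multiply.

• *Matching lower bounds.* For $f=2$ and $R=1$, both terms are necessary under the assumptions in the table, and the relaxation of [1] has gap $\Omega(r)$ (Theorem 4). Up to constants, useful look-ahead ends at $\sqrt r$ slots.

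## II. Literature Review

Lin et al. [3] obtain $1+r/(L+1)$ for convex problems by averaging shifted fixed-horizon solutions. Lin, Goel and Wierman [4] use a random shift for non-convex costs. Shi, Lin and Jiao [2] introduce the regularization with look-ahead on which [1] builds, and prove a lower bound based on missing information. These works do not address the complexity of an integral window problem. Poularakis et al. [6] treat the complexity of static placement. The rounding in [1] follows Gandhi et al. [5].

The closest hardness results concern multistage matching. Gupta, Talwar and Wieder [7] prove $n^{1-\epsilon}$-hardness of maintaining perfect matchings, and Bampis et al. [8] study two-stage and metric cases. These bounds do not tie switching prices to storage prices. Some loss linear in $r$ may be expected from such reductions; our contribution is the exact threshold and the location of the exception.

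Chimani et al. [9] maximize the overlap of consecutive perfect matchings. They prove NP-hardness for stages made of even cycles, prove an integrality gap using interwoven paths, and ask whether a constant factor is achievable. Their later work [10] reports that none is known. Our cycle and path gadgets are related to theirs.

Our Gaussian perturbation is adapted from the rounding of Charikar, Makarychev and Makarychev [11] for nearly satisfiable 2-SAT. That rounding may violate any clause, whereas our capacity and coverage clauses are hard. Guruswami and Lee [12] show that hard clauses destroy such guarantees in general, under the UGC. Our new step is a repair whose cost is controlled by a martingale. Theorem 2 uses the multi-prover system of Chuzhoy and Naor [15], which follows Feige [13].

## III. System Model and Problem Definition

### A. The MEC Network

There are $M$ SBSs, $N$ users, $K$ services and $T$ slots. Services have unit size, and SBS $m$ stores at most $R_m\le R$ of them. Bandwidth never binds. User $n$ is covered by a set $S_n$ of at most $f$ SBSs and has demand $\lambda_{n,k}(t)\ge0$ for service $k$.

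A placement $X(t)\in\{0,1\}^{M\times K}$ is *feasible* if it respects the capacities and, whenever $\lambda_{n,k}(t)>0$, stores $k$ somewhere in $S_n$. We assume that every slot has a feasible placement, and we set $X(0)=0$.

The program in [1] has no explicit coverage sets and requires a replica even of unrequested services. Our lower bounds hold for that program too: give uncovered pairs a prohibitive service price, and note that our hard instances request every service in every slot. Our upper bounds concern the model stated here.

### B. Cost Structure

For a pair $i=(m,k)$, storage costs $l_i>0$ per slot and placing costs $b_i\le rl_i$. Throughout, $r\ge1$ is a fixed rational. Serving one unit of demand of user $n$ at SBS $m$ costs $d_{m,n}>0$. Prices are *uniform* if $l_i=1$ and $b_i=r$ for all $i$.

Let $g_t(X)$ be the storage cost plus the cheapest service cost of a feasible $X$ in slot $t$. The total cost is

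$$\sum_{t=1}^T\Big(g_t(X(t))+\sum_i b_i\,[X_i(t)-X_i(t-1)]^+\Big).$$

### C. Problem Definition

An algorithm with look-ahead $L$ chooses a feasible $X(t)$ knowing the demands up to slot $t+L$. Its *ratio* is the supremum, over fixed inputs, of its expected cost divided by the integral offline optimum OPT.

An algorithm is *efficient* if it runs in randomized polynomial time. By Markov's inequality, an NP-hard gap excludes efficient algorithms with a smaller ratio unless NP = RP. As is customary, we ignore numerical precision in solving semidefinite programs and sampling Gaussians.

The following baselines use known arguments [3], [4].

**Lemma 1.** (a) Choosing a feasible minimizer of $g_t$ in every slot has ratio at most $1+r$. This is efficient for single-user demands. (b) Ratio $1+r/(L+1)$ is achievable with unlimited computation, and efficiently if $f=1$.

*Proof.* See Appendix A. ∎

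### D. Basic Idea

**Step 1.** Section IV makes the placements of a slot correspond to the paths of an acyclic graph. Odd and even slots then check the two sides of a label cover instance. A satisfying labeling lets the expensive replicas stay in place. In a NO instance, almost all of them change in every slot.

**Step 2.** When $f=2$ and $R=1$, these paths cannot branch. Section V shows that the undecided variables of a semidefinite relaxation form disjoint chains of implications. Along a chain, Gaussian noise is a random walk with drift, and it can be made monotone at small cost.

## IV. The $1+r$ Barrier

### A. Construction

We use the following form of the PCP and parallel repetition theorems.

**Label cover** [13], [14]. For every $\delta>0$ there are finite alphabets $\Sigma,\Gamma$ and a constant $\Delta$ for which the following problem is NP-hard. The input is a bipartite graph $(U,V,E)$, with degrees between 1 and $\Delta$, and surjections $\pi_e:\Sigma\to\Gamma$. A labeling $\chi$ satisfies $e=uv$ if $\pi_e(\chi(u))=\chi(v)$. One must distinguish YES, where some labeling satisfies every edge, from NO, where each labeling satisfies at most $\delta|E|$ edges.

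**1) From paths to placements.** Let $D$ be an acyclic digraph on a set $W$, with out-degrees at most two. Fix distinct nodes $s,s'$, where $s'$ has out-degree zero. Every node is an SBS of capacity $R\in\{1,2\}$. Each node other than $s'$ *owns* $R$ services, and $s'$ owns $R-1$. There is one extra service.

Every service is requested by one user, whose coverage set is as follows.

- For the extra service, it is $\{s\}$.
- If $R=1$, for the service of $w$ it consists of $w$ and its out-neighbors. Thus $f\le3$.
- If $R=2$, for the $j$-th service of $w$ it consists of $w$ and its $j$-th out-neighbor, if there is one. Thus $f\le2$.

An arc $ww'$ is *used* if a service owned by $w$ is stored at $w'$.

**Lemma 2.** In a feasible placement, every service has exactly one replica and the used arcs form an $s$–$s'$ path. Every $s$–$s'$ path arises in this way.

*Proof.* There are $R|W|$ services and $R|W|$ units of capacity. Hence each service has one replica and every SBS is full. Counting replicas at a node shows that used out-degree minus used in-degree is $1$ at $s$, $-1$ at $s'$, and $0$ elsewhere. In an acyclic graph such an arc set is a path. Conversely, given a path, move one service along each of its arcs and leave the others with their owners. ∎

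**2) From formulas to paths.** Take a monotone formula with binary gates in which every variable occurs once. Build a digraph with an entry node and a prescribed exit node $o$ recursively.

- For a variable $i$, use $p_i\to q_i\to o$, with entry $p_i$.
- For $\phi\wedge\psi$, build $\psi$ with exit $o$. Then build $\phi$ with the entry of $\psi$ as its exit. The entry is that of $\phi$.
- For $\phi\vee\psi$, build both with exit $o$. Add a new entry node with arcs to their entries.

Use $s'$ as the final exit and add an arc from $s$ to the entry. By induction, the sets $\{i:\ p_iq_i\text{ lies on the path}\}$, over all $s$–$s'$ paths, are exactly the minimal satisfying sets of the formula.

**3) The two slot types.** On the variables $(e,a)\in E\times\Sigma$, define

$$\phi_{\rm odd}=\bigwedge_{u\in U}\ \bigvee_{a\in\Sigma}\ \bigwedge_{e\ni u}(e,a),\qquad
\phi_{\rm even}=\bigwedge_{v\in V}\ \bigvee_{c\in\Gamma}\ \bigwedge_{e\ni v}\ \bigvee_{a\in\pi_e^{-1}(c)}(e,a).$$

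Each variable occurs once in each formula. Build both digraphs on the same node set, consisting of $s,s'$, all $p_i,q_i$, and $|E||\Sigma|$ spare nodes for the disjunctions. Unused spare nodes are isolated.

Each service has two users, one active in odd slots and one in even slots. They have unit demand and the coverage sets of the respective digraph.

Call the pair formed by SBS $q_i$ and the first service of $p_i$ *heavy*. Let $A_t$ be the set of variables whose heavy pair is stored in slot $t$.

**Lemma 3.** Always $|A_t|=|E|$. In the YES case, $A_t$ can be kept constant. In the NO case, $|A_t\cap A_{t-1}|\le\delta|E|$ for all $t\ge2$.

*Proof.* By Lemma 2, $A_t$ is a minimal satisfying set, and any such set can be realized. In an odd slot it has the form $\{(e,\chi(u)):e=uv\in E\}$ for a labeling of $U$. In an even slot it has the form $\{(e,a_e):e\in E\}$, where $\pi_e(a_e)=\chi(v)$ for a labeling of $V$. A common element identifies an edge satisfied by these labelings. A labeling that satisfies all edges gives one set of both forms. ∎

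### B. Hardness Analysis

**Theorem 1.** Consider single-user demands with $(f,R)=(3,1)$ or $(f,R)=(2,2)$.

(a) It is NP-hard to approximate OPT within any constant smaller than $1+r$. Hence, unless NP = RP, the optimal efficient ratio is exactly $1+r$ for every $L$. The same holds for larger $f$ or $R$.

(b) Unless NP = RP, the efficient ratio is $\Omega(r)$ even with uniform prices.

*Proof.* (a) Set $T=\lceil r/\delta\rceil$ and $\gamma=\delta|E|/((2+r)K)$. Heavy pairs have $l_i=1$, and all other pairs have $l_i=\gamma$. Set $b_i=rl_i$ and $d_{m,n}=\gamma$.

In the YES case, keep $A_t$ constant. The heavy pairs cost $|E|(T+r)$. All other costs total at most $(2+r)\gamma K=\delta|E|$ per slot. Therefore

$$\mathrm{OPT}\le(1+2\delta)|E|T .$$

In the NO case, every slot stores $|E|$ heavy pairs and newly places at least $(1-\delta)|E|$ of them. Therefore

$$\mathrm{OPT}\ge(1-\delta)(1+r)|E|T .$$

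The quotient tends to $1+r$ as $\delta\to0$. Lemma 1(a) gives the matching upper bound.

(b) See Appendix B. ∎

In *two-stage intersection matching* [9], one is given two graphs, whose vertex sets may differ. The task is to choose a perfect matching in each so as to maximize the number of common edges.

**Corollary 1.** Two-stage intersection matching is NP-hard to approximate within any constant factor, even on bipartite graphs.

*Proof.* Take the service–SBS graphs of the two slot types with $R=1$. Replace each non-heavy edge by a three-edge path whose inner vertices belong only to that stage. This preserves the perfect matchings and leaves only the heavy edges common to both stages. By Lemma 3, the optimum is $|E|$ in the YES case and at most $\delta|E|$ in the NO case. ∎

Theorem 1 uses full SBSs and, for the exact constant, unequal prices. With several users per service, neither is needed.

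**Theorem 2.** It is NP-hard to approximate OPT within any constant smaller than $1+r$ on instances with one service, many users, uniform prices and no binding capacity. In these instances each slot can be solved exactly in polynomial time, and its linear relaxation is exact. Thus Lemma 1(a) is optimal on them, unless NP = RP.

*Proof.* See Appendix C. ∎

## V. Online Semidefinite Rounding Algorithm

In this section demands are single-user, $f=2$ and $R=1$.

### A. Algorithm Design

**1) Clauses.** Feasibility in a slot is a 2-SAT condition with two kinds of clauses.

- Each SBS $m$ gives *storage clauses* $\neg X_{m,k}\vee\neg X_{m,k'}$ for $k\ne k'$.
- A request for $k$ by a user with $S_n=\{m,m'\}$ gives a *request clause* $X_{m,k}\vee X_{m',k}$. We allow $m=m'$.

Each variable lies in at most one request clause. If $d_{m,n}\le d_{m',n}$, the request costs

$$\lambda_{n,k}(t)\big(d_{m,n}+(d_{m',n}-d_{m,n})(1-X_{m,k})\big).$$

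Thus $g_t$ is a nonnegative combination of $1$, the $X_i$, and the $1-X_i$. We extend it affinely to $[0,1]^{M\times K}$, where $g_t(x)\ge\langle l,x\rangle$.

A clause $a\vee a'$ gives the implications $\neg a\Rightarrow a'$ and $\neg a'\Rightarrow a$. Write $a\leadsto a'$ if a sequence of implications of one slot leads from $a$ to $a'$.

**2) Relaxation.** Divide time into episodes of $L+1$ slots, padding the last with empty slots. For an episode $I$, introduce unit vectors $v_0$ and $v_{i,t}$, $t\in I$. A literal $a$ of variable $i$ in slot $t$ has the vector $v_a=\pm v_{i,t}$, according to its sign. Put

$$\mu_a=\langle v_0,v_a\rangle,\qquad x_i(t)=\frac{1+\langle v_0,v_{i,t}\rangle}2,\qquad \theta_i(t)=\frac{\|v_{i,t}-v_{i,t-1}\|^2}4 .$$

The quantity $\theta_i(t)$ is defined only after the first slot of $I$. Minimize $G_I+H_I$, where

$$G_I=\sum_{t\in I}g_t(x(t)),\qquad H_I=\sum_{t,i}b_i\theta_i(t),$$

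subject to

$$\|v_a-v_{a'}\|^2=2(\mu_{a'}-\mu_a)\quad\text{whenever }a\leadsto a', \tag{1a}$$

$$\sum_kx_{m,k}(t)\le1, \tag{1b}$$

$$|x_i(t)-x_i(t-1)|\le\theta_i(t). \tag{1c}$$

This is a semidefinite program of polynomial size, and its data are known at the start of the episode.

Any feasible integral trajectory gives a solution by setting $v_{i,t}=(2X_i(t)-1)v_0$. Every removal of a replica is preceded by a placement of it. Hence the optimal values satisfy

$$\sum_I(G_I+H_I)\le2\,\mathrm{OPT}. \tag{2}$$

**3) Chains.** A variable is *undecided* in slot $t$ if $1/3<x_i(t)<2/3$. Equivalently, its literals have $|\mu_a|<1/3$. Other variables are *decided*. By (1a), the variable of a unit clause has $x_i(t)=1$ and is decided.

Join two undecided variables if they share a clause. By (1b), an SBS has at most two undecided variables. So each variable meets at most one storage edge and at most one request edge. Every component is therefore a path or a cycle, and a variable of degree two has opposite signs in its two clauses.

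Consequently, we can choose one literal for each variable of a component so that its clauses read

$$a_1\Rightarrow a_2\Rightarrow\dots\Rightarrow a_p ,$$

together with $a_p\Rightarrow a_1$ in a cycle. We call this sequence a *chain*. In a cycle, (1a) forces all the vectors $v_{a_j}$ to coincide.

> **Algorithm 1: Online Semidefinite Rounding (OSR)**
>
> Set $\sigma=1/(2\sqrt r)$. At the start of each episode:
>
> 1. Solve the relaxation and draw one standard Gaussian vector $h$.
> 2. For each literal, set $Z_a=\mu_a+\sigma\langle h,v_a\rangle$ and $Y_a=\mathbf 1[Z_a>0]$.
> 3. In each slot, set a decided variable to 1 exactly when $x_i(t)\ge2/3$.
> 4. On each chain, give $a_j$ the value $\max_{j'\le j}Y_{a_{j'}}$.
> 5. Use the resulting placements $X(t)$ during the episode.

We write $Y_i(t)$ for $Y_a$ when $a$ is the positive literal of variable $i$ in slot $t$.

### B. Algorithm Analysis

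**Lemma 4.** Every $X(t)$ is feasible. Moreover, $X_i(t)\le3x_i(t)$ and $1-X_i(t)\le3(1-x_i(t))$. Hence $g_t(X(t))\le3g_t(x(t))$.

*Proof.* For a clause $a\vee a'$, constraint (1a) gives $\mu_{a'}\ge-\mu_a$. If $a$ is decided and false, then $\mu_{a'}\ge1/3$, so $a'$ is decided and true. Thus every clause with a decided variable holds. The other clauses hold because the output is nondecreasing along chains and constant on cycles.

Finally, $X_i(t)=1$ requires $x_i(t)>1/3$, and $X_i(t)=0$ requires $x_i(t)<2/3$. ∎

The next lemma is the key step. Its bound does not depend on the length of the chain.

**Lemma 5.** For every variable and slot, $\Pr[X_i(t)\ne Y_i(t)]\le\sigma$.

*Proof.* For a decided variable, disagreement requires a standard Gaussian to be at least $y=1/(3\sigma)$. This has probability at most

$$\tfrac12e^{-y^2/2}\le\frac1{2y\sqrt e}<\sigma .$$

Now consider a chain, and abbreviate its quantities by $v_j,\mu_j,Z_j$. By (1a), the $\mu_j$ are nondecreasing and

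$$\langle v_j,v_{j'}\rangle=1-|\mu_j-\mu_{j'}| .$$

Put $s_j=\mu_{j+1}-\mu_j$ and $u_j=v_j-v_{j+1}$. Then $\langle u_j,v_{j'}\rangle$ equals $s_j$ for $j'\le j$ and $-s_j$ for $j'>j$. It follows that the $u_j$ are pairwise orthogonal, with $\|u_j\|^2=2s_j$. They are also orthogonal to $w=(v_1+v_p)/2$, and

$$\|w\|^2=1-\frac{\mu_p-\mu_1}2>\frac23 .$$

Each $v_j-w$ is a linear combination of $u_1,\dots,u_{p-1}$. Condition on the Gaussians $\langle h,u_1\rangle,\dots,\langle h,u_{p-1}\rangle$. This fixes all differences $Z_{j'}-Z_j$. Each $Z_j$ remains Gaussian with variance $\sigma^2\|w\|^2$, so its conditional density is less than $1/(2\sigma)$.

Step 4 changes the value of $a_j$ exactly when $-D_j<Z_j\le0$, where

$$D_j=\max_{j'\le j}(Z_{j'}-Z_j).$$

The conditioning fixes $D_j$. The probability of a change is therefore at most $\mathbb E[D_j]/(2\sigma)$.

The increments $Z_{j'}-Z_{j'+1}$ are independent Gaussians with mean $-s_{j'}$ and variance $2\sigma^2s_{j'}$. Thus

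$$\mathbb E\exp\big((Z_{j'}-Z_{j'+1})/\sigma^2\big)=1 .$$

So $\exp((Z_{j'}-Z_j)/\sigma^2)$, for $j'=j,j-1,\dots,1$, is a nonnegative martingale starting at one. Doob's maximal inequality gives $\Pr[D_j\ge y]\le e^{-y/\sigma^2}$. Hence $\mathbb E[D_j]\le\sigma^2$, and the probability of a change is at most $\sigma/2$. ∎

**Lemma 6.** Within an episode, $\Pr[Y_i(t)\ne Y_i(t-1)]\le\sigma+2\theta_i(t)/\sigma$.

*Proof.* See Appendix D. ∎

**Theorem 3.** For single-user demands with $f=2$ and $R=1$, OSR is efficient and has ratio at most

$$6+9\sqrt r+\frac{6r}{L+1}.$$

*Proof.* Fix an episode $I$ with first slot $t_0$. By Lemma 4, storage and service cost at most $3G_I$.

A placement of $i$ in a slot $t>t_0$ requires both $x_i(t)>1/3$ and $X_i(t)\ne X_i(t-1)$. By Lemmas 5 and 6, its probability is at most

$$\mathbf 1[x_i(t)>1/3]\Big(3\sigma+\frac{2\theta_i(t)}\sigma\Big)\le9\sigma x_i(t)+\frac{2\theta_i(t)}\sigma .$$

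Since $b_i\le rl_i$, these placements have expected cost at most

$$9\sigma rG_I+\frac{2H_I}\sigma\le4.5\sqrt r\,(G_I+H_I).$$

Placements in slot $t_0$ cost at most $3\langle b,x(t_0)\rangle$. By (1c), every $t\in I$ satisfies $\langle b,x(t_0)\rangle\le r\langle l,x(t)\rangle+H_I$. Averaging over $t$ gives

$$\langle b,x(t_0)\rangle\le\frac r{L+1}G_I+H_I .$$

The episode therefore costs at most $\big(3+4.5\sqrt r+3r/(L+1)\big)(G_I+H_I)$ in expectation. Sum over episodes and apply (2). ∎

### C. Matching Lower Bounds

We use the following result of Khot, Kindler, Mossel and O'Donnell [16], which relies on [17].

**Max-Cut.** Assume the UGC. For $-1<\varrho<0$ and $\eta>0$, it is NP-hard to distinguish graphs whose maximum cut has fraction at least $(1-\varrho)/2-\eta$ from those where it has fraction at most $\arccos(\varrho)/\pi+\eta$.

Edge weights can be replaced by parallel edges with arbitrarily small error. For $r>1$, take $\varrho=-1+1/r$ and use $\arccos(1-1/r)\ge\sqrt{2/r}$. It is then NP-hard to distinguish a minimum *uncut* fraction of at most $1/r$ from one of at least $0.4/\sqrt r$.

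**Theorem 4.** For single-user demands with $f=2$, $R=1$ and uniform prices:

(a) The linear relaxation has integrality gap at least $r/84$.

(b) Assuming the UGC and NP ≠ RP, every efficient algorithm, even offline, has ratio at least $\sqrt r/75$.

(c) Every randomized algorithm with look-ahead $L$, regardless of running time, has ratio at least $r/(56(L+1))$.

*Proof.* View SBSs as vertices, and view each requested service as an edge joining its user's two SBSs. Provide a user for every pair of SBSs. All positive demands and all service prices equal one.

Let $B=\lceil r\rceil$. Create $\nu$ disjoint paths, each with $B$ services as edges and a fixed forward direction. Add one *link service* per path.

A slot is specified by a partition of the paths into blocks, with a sign vector on each block. The link services join the paths of a block into a cycle. Paths are traversed in index order, forward or backward according to their signs. We normalize the first sign of each block to $+1$, so the requests reveal its sign vector only up to negation.

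A cycle has as many services as SBSs. It has exactly two feasible placements: all services sit at their clockwise ends, or all at their counterclockwise ends. Let $\xi_i(t)=+1$ if the services of path $i$ sit at their forward ends, and $\xi_i(t)=-1$ otherwise. Feasibility says precisely that, on each block, $\xi(t)$ equals the sign vector or its negative.

Let $F$ count the changes of all $\xi_i$ over time. Each change places $B$ replicas. There are $K=\nu(B+1)\le2\nu B$ services. Storage and service cost $2KT$, the first slot places $K$ replicas, and each later slot places at most $\nu$ link replicas. For $T\ge r$ this gives

$$rBF\le\text{cost}\le B(7\nu T+rF). \tag{3}$$

For (a) and (b), take a multigraph with edge set $E$ whose best cut leaves $\kappa$ edges uncut. Use one path per edge end, so $\nu=2|E|$, and let $T=B+1$. In odd slots, the ends at each vertex form a block with equal signs. In even slots, the two ends of each edge form a block with opposite signs.

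An odd slot defines a cut, and each uncut edge forces a change relative to each adjacent slot. Repeating a best cut attains this bound. Thus the minimum of $F$ is $\kappa(T-1)$.

(a) For a triangle, $\nu=6$ and $\kappa=1$, so $\mathrm{OPT}\ge rBT/2$. Storing half of each service at each of its two SBSs is fractionally feasible and never moves a path service. By the count leading to (3), this costs at most $42BT$.

(b) The claim is trivial for $r=1$, so let $r>1$. If $\kappa\le|E|/r$, then (3) gives $\mathrm{OPT}\le15B|E|T$. If $\kappa\ge0.4|E|/\sqrt r$, it gives $\mathrm{OPT}\ge0.2\sqrt r\,B|E|T$.

(c) Let $\nu=2^B$, and draw $\varsigma\in\{\pm1\}^\nu$ uniformly. Use phases $j=0,\dots,B$, each of $L+1$ slots. In phase $j$, the blocks are the dyadic intervals of $2^j$ paths, with signs given by $\varsigma$. Keeping $\xi=\varsigma$ is feasible, so

$$\mathrm{OPT}\le7\nu BT\le14\nu B^2(L+1).$$

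At the first slot of phase $j<B$, the algorithm has seen no later phase. Consider two blocks that merge in phase $j+1$. Negating $\varsigma$ on one of them leaves all observed requests unchanged. Hence, with probability $1/2$, the algorithm's current signs violate the merged block. In that case at least $2^j$ signs change by the first slot of the next phase.

There are $\nu/2^{j+1}$ such pairs, so $\mathbb E[F]\ge B\nu/4$. By (3), the expected cost is at least $r\nu B^2/4$. Some fixed $\varsigma$ therefore gives the claimed ratio. ∎

## VI. Conclusion

For unit-size services with single-user demands and non-binding bandwidth, the rounding factor stated in [1] is within an additive 2 of the polynomial-time limit $1+r$, unless NP = RP. That limit is independent of look-ahead and applies from overlap three, or from overlap two with capacity two. Overlap two with unit capacity admits $O(\sqrt r+r/(L+1))$, which is optimal in order under the UGC and NP ≠ RP. We have not determined the leading constants in this case, or the effect of capacity augmentation on single-user demands.

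## Appendix A: Proof of Lemma 1

(a) Placing costs at most $\langle b,X(t)\rangle\le rg_t(X(t))$ in slot $t$, and $\sum_t\min g_t\le\mathrm{OPT}$. For single-user demands, a minimizer has one replica of each requested service and no others. Finding it is a minimum-cost assignment problem with capacities.

(b) Cut time every $L+1$ slots at a uniformly random offset. Solve each episode optimally as if it started from the empty placement. Compare with an optimal trajectory $X^*$. A cut before slot $t\ge2$ adds at most $\langle b,X^*(t)\rangle\le rg_t(X^*(t))$, and occurs with probability $1/(L+1)$.

For $f=1$, each request forces a replica, and the SBSs decouple. Some optimal solution stores a service only in its request slots and throughout selected gaps between consecutive requests. Selecting these gaps under the capacity of each slot is an integer program with an interval matrix. This matrix is totally unimodular, so the program is solvable in polynomial time. ∎

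## Appendix B: Proof of Theorem 1(b)

Fix $\delta=1/2$, so that $|\Sigma|$ is an absolute constant. Put $\nu=|E||\Sigma|$ and $B=T=\lceil r\rceil$. In both digraphs, replace $p_i\to q_i$ by the same path of $B$ arcs. Use uniform prices and $d_{m,n}=1$. There are at most $5\nu B$ nodes, so $K\le10\nu B$.

In the YES case, keep $A_t$ constant. Only services owned by $s$, the $q_i$ and the spare nodes can move, and there are at most $6\nu$ of them. Thus

$$\mathrm{OPT}\le2KT+rK+6r\nu T\le36\nu BT .$$

In the NO case, at least $|E|/2$ long paths become used in every slot. Each places $B$ replicas, so $\mathrm{OPT}\ge rB|E|T/2$. The gap is $r/(72|\Sigma|)$. ∎

## Appendix C: Proof of Theorem 2

**Construction.** Let $P=\lceil1+r\rceil$ and $T=\lceil r/\delta\rceil$. Slots cycle through the types $1,\dots,P$. Let $\mathcal C$ be the set of two-element subsets of $\{1,\dots,P\}$, and put $\Omega=E^{\mathcal C}$. The SBSs are the pairs $(\omega,\alpha)\in\Omega\times\Sigma^{\mathcal C}$. An SBS is *open* if it stores the single service.

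For type $j$, define a question $Q_j(\omega)$ and an answer $A_j(\omega,\alpha)$ coordinate by coordinate.

| Coordinate $c$ | Question | Answer |
|---|---|---|
| $j=\min c$ | endpoint of $\omega_c$ in $U$ | $\alpha_c$ |
| $j=\max c$ | endpoint of $\omega_c$ in $V$ | $\pi_{\omega_c}(\alpha_c)$ |
| $j\notin c$ | the edge $\omega_c$ | none |

A slot of type $j$ enforces, for each question $Q$ that occurs,

$$\sum_A\ \min_{\omega:\,Q_j(\omega)=Q}\ \sum_{\alpha:\,A_j(\omega,\alpha)=A}x_{\omega,\alpha}\ \ge1. \tag{4}$$

To do so, create one user for every way of selecting a tuple $\omega$ with question $Q$ for each answer $A$. Its coverage set consists of the SBSs in the selected inner sums. It has unit demand in slots of type $j$. Degrees, alphabets and $P$ are constant, so there are constantly many users per question, and the instance has polynomial size. Set $d_{m,n}=\delta|\Omega|/N$.

For integral $x$, condition (4) says that every question has an answer $A$ such that each tuple $\omega$ with that question has an open SBS with answer $A$. Different questions involve disjoint SBSs. A slot can therefore be solved by trying all answers for each question.

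**Exactness of each slot.** Suppose that a fractional $x$ satisfies (4). For each question, choose $A$ at random with probability at most its term in (4). For each corresponding $\omega$, open one SBS with answer $A$, with probability proportional to $x_{\omega,\alpha}$. The result is feasible, and each SBS opens with probability at most $x_{\omega,\alpha}$. Hence the relaxation is exact.

**YES case.** Take a satisfying labeling. For each $\omega$, permanently open $(\omega,\alpha)$, where $\alpha_c$ is the label of the $U$-endpoint of $\omega_c$. For every type, its answer depends only on its question, so (4) holds. The cost is at most

$$|\Omega|(T+r)+\delta|\Omega|T\le(1+2\delta)|\Omega|T .$$

**NO case.** In each slot $t$, fix an answer witnessing (4) for each question. For each $\omega$, fix an open SBS $m_t(\omega)=(\omega,\alpha)$ with that answer.

Two distinct slots $t,t'$ less than $P$ apart have different types $j,j'$. Fix all coordinates of $\omega$ except $c=\{j,j'\}$. The $c$-components of the two slots' answers then define a labeling of $U$ and a labeling of $V$. If $m_t(\omega)=m_{t'}(\omega)$, these labelings satisfy $\omega_c$. Hence equality holds for at most $\delta|\Omega|$ tuples $\omega$.

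Call $(t,\omega)$ *fresh* if $m_t(\omega)\ne m_{t'}(\omega)$ for all slots $t'$ with $t-P<t'<t$. At least $(1-P\delta)|\Omega|T$ pairs are fresh.

For a fresh pair, consider the cost of SBS $m_t(\omega)$ during slots $t-P+1,\dots,t$. Either the service is placed there during this interval, or it is stored there for all $P$ slots. In both cases the storage and placing costs total at least $1+r$. Fresh pairs with the same SBS are at least $P$ slots apart, so these charges are disjoint. Therefore

$$\mathrm{OPT}\ge(1+r)(1-P\delta)|\Omega|T .$$

Letting $\delta\to0$ proves the theorem. ∎

## Appendix D: Proof of Lemma 6

Write $\theta=\theta_i(t)$. The claim is trivial for $\theta>1/2$, so assume $\theta\le1/2$. Let $v,v'$ be the two unit vectors and $Z,Z'$ their perturbed values.

Since $v+v'$ is orthogonal to $v-v'$, the Gaussians $Z+Z'$ and $Z-Z'$ are independent. The first has variance $4\sigma^2(1-\theta)\ge2\sigma^2$, so its density is at most $1/(2\sqrt\pi\sigma)$. By (1c), the second satisfies

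$$\mathbb E|Z-Z'|\le2\theta+2\sigma\sqrt{2\theta/\pi}.$$

Different signs imply $|Z+Z'|\le|Z-Z'|$. Therefore

$$\Pr[Y_i(t)\ne Y_i(t-1)]\le\frac{\mathbb E|Z-Z'|}{\sqrt\pi\,\sigma}\le\frac2{\sqrt\pi}\cdot\frac\theta\sigma+\frac{2\sqrt2}\pi\sqrt\theta\le\sigma+\frac{2\theta}\sigma .$$

The last step uses $\sqrt\theta\le(\sigma+\theta/\sigma)/2$. ∎
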